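\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows,automata}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}

\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}[lemm]{Corollary}
\newtheorem{theo}[lemm]{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof} }%
{\hspace{\stretch{1}}$\Box$\par\medskip}

\newcommand{\qi}{q_{\mathrm{I}}}
\newcommand{\trans}[1]{\stackrel{#1}{\rightarrow}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\dmin}{\mathit{dmin}}
\newcommand{\dmax}{\mathit{dmax}}
\newcommand{\belief}{\mathcal{B}}
\newcommand{\opt}{P^\star}
\newcommand{\rw}{\mathrm{rw}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\NSPACE}{\mathrm{NSPACE}}

\begin{document}
\title{Predicting Faults to a Relative Precision\\ in Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
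\maketitle

\begin{abstract}
Interval predictability asks whether all the faults of a partially observable discrete event system can be announced within one common time window. It is decidable in quadratic time. We ask instead whether each fault can be announced with an uncertainty that is at most a fraction $\delta$ of the announced deadline. This problem is PSPACE-complete for every fixed rational $0<\delta<1$. The best fraction can nevertheless be approximated within any factor $\alpha>1$ in time $n^{O(1+\log_\alpha n)}$ on systems of size $n$. Under the Exponential Time Hypothesis this exponent is optimal up to a constant factor, both for constant $\alpha$ and for $\alpha=n^{1/p}$ with $p$ a large constant. Separating two fixed positive fractions is complete for nondeterministic log-squared space. We also classify all fixed sets of admissible windows whose width function is computable in logarithmic space: verification is either in NL or complete for an explicit, strictly larger space class.
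\end{abstract}

\section{Motivation}

An uncertainty of ten minutes is negligible when a failure is a day away, and serious when it may be one minute away. For this reason the prognostics community judges an estimate of the remaining life of a component by its \emph{relative} error \cite{saxena}.

Grastien \cite{grastien} introduced predictors for discrete event systems that return an interval $(x,y)$, meaning that the fault is between $x$ and $y$ observations away. A system is $(i,j)$-predictable if every faulty behaviour receives, at some point, a prediction contained in the window $(i,j)$. He showed that the pairs $(i,j)$ with this property can be computed in quadratic time. He also noticed that some windows, such as $(1,1)$ and $(2,3)$, give incomparable guarantees.

The window is the same for all behaviours. If a system has a sudden failure mode and a slow one, then the window has to cover both, and it may say very little about either. We therefore let the window depend on the behaviour and ask the following question. What is the least $\delta$ such that every fault can be announced by an interval $(x,y)$ with $x\ge1$ and $y-x\le\delta y$? We call this number the \emph{relative uncertainty} $\rho(A)$ of the system $A$.

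Our first contribution determines the cost of computing $\rho(A)$. Comparing it with a fixed rational in $(0,1)$ is PSPACE-complete. However, $O(1+\log_\alpha n)$ copies of the system, in place of the two copies of the twin plant, determine it within a factor $\alpha$ (Theorem~\ref{theo::approx}). This gives a $(1+\epsilon)$-approximation in time $n^{O(\log n/\epsilon)}$ for $0<\epsilon\le1$, and an $n^\epsilon$-approximation in polynomial time for each fixed $\epsilon>0$. Both are essentially optimal under the Exponential Time Hypothesis (ETH), and the constant-gap version of the problem is complete for nondeterministic log-squared space (Theorem~\ref{theo::gap}).

Our second contribution identifies the requirements that can still be verified efficiently. We allow an arbitrary fixed set of windows, and give a simple condition under which verification is in NL. When the condition fails, there is no polynomial algorithm under ETH and, under a mild computability assumption, we give the exact space complexity (Theorem~\ref{theo::dichotomy}). For instance, ``each fault is announced exactly one step ahead, or at least \emph{two} steps ahead'' can be verified in NL. With \emph{three} in place of two the problem is PSPACE-complete.

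Section~\ref{sec::prelim} recalls the model. Section~\ref{sec::defi} defines the new properties, and Section~\ref{sec::solution} contains the algorithms and lower bounds. Earlier work is discussed in Section~\ref{sec::related}.

\section{Preliminaries}
\label{sec::prelim}

\subsection{Discrete Event Systems and Faults}

We use the model of \cite{grastien}. A system is a deterministic finite state machine $A=\langle Q,\Sigma,T,\qi,\Sigma_{\mathrm o}\rangle$ with states $Q$, events $\Sigma$, transitions $T$, initial state $\qi$ and observable events $\Sigma_{\mathrm o}$. Every state has an outgoing transition, and every cycle contains an observable event. A set $F\subseteq Q\setminus\{\qi\}$ of \emph{faulty} states is given, and no transition leaves it. The \emph{size} of the system is $n=|Q|+|T|$.

We write $q\trans{u}q'$ if a path labelled $u$ leads from $q$ to $q'$. The \emph{observation} $\obs(u)$ is $u$ with its unobservable events erased. A \emph{trace} is the label of a path from $\qi$, and a \emph{faulty trace} is an infinite trace whose path enters $F$. The \emph{belief state} of a sequence $o$ of observations is
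\[
\belief(o)=\{q \mid \exists u.\ \qi\trans{u}q \ \land\ \obs(u)=o\}.
\]

\subsection{Predictors}

An \emph{interval} is a pair $x\le y$ of elements of $\mathbf N\cup\{\infty\}$, and $(x,y)\subseteq(x',y')$ means $x'\le x\le y\le y'$. A \emph{predictor} $P$ assigns an interval $P(o)=(x,y)$ to each sequence $o$ that the system can produce. It must be correct: if $uv$ is a finite trace with $\obs(u)=o$, then the state reached by $uv$ is not faulty when $|\obs(v)|<x$, and is faulty when $|\obs(v)|\ge y$.

The distances from a state to the fault are
\[
\dmin(q)=\inf\{|\obs(u)| : q\trans{u}q'\in F\},\qquad
\dmax(q)=1+\sup\{|\obs(u)| : q\trans{u}q'\notin F\},
\]
with $\dmax(q)=0$ for $q\in F$. We have $\dmin(q)\le\dmax(q)$, and finite distances are at most $n$. Concatenating paths shows that, if $q\trans{u}q'$ and $|\obs(u)|=s$, then
\begin{equation}\label{eq::step}
\dmin(q)\le\dmin(q')+s,\qquad\text{and}\qquad
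\dmax(q)\ge\dmax(q')+s\quad\text{if }q'\notin F.
\end{equation}
For a non-empty set $S$ of states let
\[
I(S)=\Bigl(\min_{q\in S}\dmin(q),\ \max_{q\in S}\dmax(q)\Bigr).
\]
The map $\opt(o)=I(\belief(o))$ is a predictor, and $\opt(o)\subseteq P(o)$ for every predictor $P$ \cite[Corollary~3 and Lemma~4]{grastien}. It is called the \emph{optimal predictor}.

\subsection{Intersection of Automata}

Logarithms are in base $2$, $N$ denotes the length of an input, and completeness refers to logarithmic-space reductions. For space-constructible bounds $s(N)\ge\log N$, the class $\NSPACE(s)$ is closed under complement and strictly contains $\NSPACE(s')$ whenever $s'=o(s)$ \cite{immerman,szelepcsenyi}. We use ETH in its sparsified form \cite{ipz}: there is $\eta>0$ such that no deterministic algorithm decides the satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{\eta\nu})$.

A DFA is a complete deterministic automaton over $\{0,1\}$. Our lower bounds start from two standard reductions.

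\begin{lemm}[\cite{kozen,lange}]\label{lemm::space}
Fix a nondeterministic Turing machine and a constant $\gamma$. Given an input of length $N$ and an integer $2\le k\le N^\gamma$ such that the machine uses at most $\gamma k\log N$ work cells on this input, one can build in logarithmic space $k$ DFAs with $N^{O(1)}$ states that accept a common word iff the machine accepts.
\end{lemm}

In this construction the word lists the moves of the machine. One DFA follows the control state and the input head. Each of the others follows the work head and one block of $O(\log N)$ cells. See also \cite[Proposition~1]{wehar}.

\begin{lemm}\label{lemm::sat}
Given a 3-CNF formula with $\nu$ clauses and $k\ge1$, let $m=(3\nu+2)2^{\lceil\nu/k\rceil}$. One can build in time $(km)^{O(1)}$ a list of $k$ DFAs with at most $m$ states that accept a common word iff the formula is satisfiable.
\end{lemm}

\begin{proof}
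Split the clauses evenly into $k$ groups. Each DFA reads an assignment of the at most $3\nu$ variables. It stores its position and the set of clauses of its group satisfied so far, and it has a sink for words that are too long.
\end{proof}

\section{Relative Predictability}
\label{sec::defi}

\subsection{Menus and Relative Uncertainty}

A \emph{window} is an interval $(i,j)$ with $1\le i\le j<\infty$. A \emph{menu} is a non-empty, possibly infinite, set of windows.

\begin{defi}
Let $W$ be a menu. A system is \emph{$W$-predictable} if it has a predictor $P$ such that every faulty trace has a prefix $u$ for which $P(\obs(u))$ is contained in some window of $W$.
\end{defi}

The menu $\{(i,j)\}$ gives $(i,j)$-predictability. Clearly $P$ can always be taken to be $\opt$.

\begin{defi}
The \emph{relative width} $\rw(x,y)$ of an interval is $(y-x)/y$ if the interval is a window, and $1$ otherwise. The \emph{relative uncertainty} of $A$ is
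\[
\rho(A)=\max_{w\text{ faulty trace}}\ \ \min_{u\text{ prefix of }w}\ \rw\bigl(\opt(\obs(u))\bigr),
\]
and $\rho(A)=0$ if there is no faulty trace.
\end{defi}

Thus $\rho(A)$ is a fraction with denominator at most $n$. For $0\le\delta<1$, we have $\rho(A)\le\delta$ iff $A$ is predictable for the menu of all windows of relative width at most $\delta$. In particular $\rho(A)<1$ iff $A$ is predictable in the usual sense, that is, $(i,j)$-predictable for some window.

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[->,>=stealth',shorten >=1pt,auto,semithick]
\node[state,initial,initial text=] (I) at (0,0) {$\qi$};
\node[state] (U) at (2.5,2) {$s_{100}$};
\node (Ud) at (4.75,2) {$\cdots$};
\node[state] (U1) at (7,2) {$s_1$};
\node[state] (Z) at (3,0) {$z_{10}$};
\node (Zd) at (5,0) {$\cdots$};
\node[state] (Z1) at (7,0) {$z_1$};
\node[state,fill=lightgray] (Z0) at (9.5,0) {$z_0$};
\path
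(I) edge[loop above] node {$c$} (I)
(I) edge node {$f$} (U)
(I) edge[bend right=28] node[below] {$e$} (Z1)
(U) edge node {$a$} (Ud)
(Ud) edge node {$a$} (U1)
(U1) edge node {$b$} (Z)
(U1) edge node {$a$} (Z0)
(Z) edge node[below] {$a$} (Zd)
(Zd) edge node[below] {$a$} (Z1)
(Z1) edge node {$a$} (Z0)
(Z0) edge[loop right] node {$a$} (Z0);
\end{tikzpicture}
\end{center}
\caption{A sudden failure mode ($e$) and a slow one ($f$). All events are observable and $F=\{z_0\}$.}
\label{fig::modes}
\end{figure}

Consider Figure~\ref{fig::modes}. The optimal prediction is $(2,\infty)$ in $\qi$, $(r,r)$ in $z_r$, and $(r,r+10)$ in $s_r$. The traces that contain $e$ or $b$ receive an exact prediction. The best prediction for the other faulty traces is $(100,110)$, so $\rho(A)=1/11$. A single window, in contrast, must contain $(1,1)$ because of the trace $ea^\omega$, and some $(r,r+10)$ because of $fa^\omega$. Its relative width is therefore at least $10/11$. With longer chains these two numbers tend to $0$ and $1$, so the best single window can be arbitrarily far from $\rho(A)$.

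\subsection{Discussion}

An interval of relative width $\delta<1$ yields a point estimate of the remaining time whose relative error is at most $(y-x)/(y+x)=\delta/(2-\delta)$, and no estimate is better for both endpoints. So $\rho(A)$ is a worst-case counterpart of the accuracy cones of \cite{saxena}.

The predictor that attains $\rho(A)$ is simply $\opt$, which can be run on-line in polynomial time per observation. The difficulty lies in certifying its performance beforehand. A requirement that \emph{all} of several windows be met, as in the aircraft example of \cite{grastien}, can be checked window by window. A menu requires each fault to meet \emph{one} of them, and Figure~\ref{fig::modes} shows that this does not decompose in the same way.

\section{Solving Relative Predictability Problems}
\label{sec::solution}

\subsection{Margins}

We begin by replacing a menu with a function that gives the admissible width for each deadline.

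\begin{defi}
A \emph{margin} is a function $h:\{1,2,\dots\}\to\mathbf Z$ that takes the value $0$ and satisfies $h(1)\le0$ and $h(y)\le h(y+1)\le h(y)+1$ for all $y$. An interval $(x,y)$ is \emph{acceptable} for $h$ if $1\le y<\infty$ and $y-x\le h(y)$. A system is \emph{$h$-predictable} if it is predictable for the menu of acceptable intervals. We write $i_0$ for the least $y$ with $h(y)=0$.
\end{defi}

The function $y-h(y)$ is non-decreasing. This has two consequences that we use throughout.
\begin{itemize}
\item An acceptable interval satisfies $y\ge i_0$, hence $x\ge y-h(y)\ge i_0\ge1$.
\item A subinterval $(x',y')$ of an acceptable interval $(x,y)$ is acceptable, since $x'\ge x\ge y-h(y)\ge y'-h(y')$.
\end{itemize}
So a system is $h$-predictable iff $\opt$ returns an acceptable interval at some point of every faulty trace. For $0\le\delta<1$ the function $h_\delta(y)=\lfloor\delta y\rfloor$ is a margin with $i_0=1$, and $A$ is $h_\delta$-predictable iff $\rho(A)\le\delta$.

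\begin{lemm}\label{lemm::margin}
For every menu $W$, the function $h_W(y)=\max_{(i,j)\in W}\bigl(\min(y,j)-i\bigr)$ is a margin. A system is $W$-predictable iff it is $h_W$-predictable.
\end{lemm}

\begin{proof}
Each term is at most $y-1$, is non-decreasing in $y$ with steps at most $1$, and is non-negative at $y=j$. Hence $h_W$ is a margin. If $(x,y)\subseteq(i,j)\in W$, then $y-x\le y-i\le h_W(y)$, which gives one direction.

Conversely, suppose that $\opt(o)=(x,y)$ is acceptable at some point of a faulty trace. Choose $(i,j)\in W$ with $y-x\le\min(y,j)-i$, and let $s=\max(0,y-j)$, so that $x-s\ge i$. Follow the trace for $s$ more observations. By (\ref{eq::step}), every state $q'$ of the new belief state has $\dmin(q')\ge x-s\ge i$. In particular $q'\notin F$, so $\dmax(q')\le y-s\le j$. The new prediction is therefore contained in $(i,j)$.
\end{proof}

\subsection{Characterisation}

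Fix a margin $h$. Given a sequence $e_1\dots e_\tau$ of observations, we write $B_t=\belief(e_1\dots e_t)$ and $(x_t,y_t)=I(B_t)$. The sequence is a \emph{counterexample} if $B_\tau$ meets $F$ and, for all $t<\tau$, the set $B_t$ avoids $F$ and $(x_t,y_t)$ is not acceptable.

\begin{lemm}\label{lemm::counter}
A system is $h$-predictable iff it has no counterexample.
\end{lemm}

\begin{proof}
If a faulty trace never receives an acceptable prediction, then the shortest prefix of its observation whose belief state meets $F$ is a counterexample. Conversely, take a trace $u$ that reaches $F$ and whose observation is a counterexample, and extend it to an infinite trace. The predictions before time $\tau$ are not acceptable. All later ones have lower bound $0$, so they are not acceptable either.
\end{proof}

Each prediction is determined by two states of the belief state, but these states change over time. We therefore follow several paths at once.

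\begin{defi}
The \emph{$K$-plant} $G_K(h)$ is the following directed graph. Its vertices are the non-empty sets $S$ of at most $K$ states such that $I(S)$ is not acceptable. There is an edge from $S$ to $S'$ if, for some $e\in\Sigma_{\mathrm o}$, every state of $S'$ is reached from a state of $S$ by a path with observation $e$. A \emph{refutation} is a path of $G_K(h)$ from a subset of $\belief(\varepsilon)$ to a set that meets $F$.
\end{defi}

\begin{lemm}\label{lemm::sound}
If $G_K(h)$ has a refutation, then the system is not $h$-predictable.
\end{lemm}

\begin{proof}
Let $S_0,\dots,S_\tau$ be a refutation and let $e_1,\dots,e_\tau$ be the events of its edges. By induction $S_t\subseteq B_t$. So $I(B_t)$ contains $I(S_t)$ and is not acceptable. Cutting the sequence at the first belief state that meets $F$ gives a counterexample.
\end{proof}

For the converse we need one more term. A \emph{thread} ending in $q\in B_t$ is a sequence $q_0,\dots,q_t=q$ with $q_0\in B_0$ in which each $q_s$ is reached from $q_{s-1}$ by a path with observation $e_s$. Every state of $B_t$ ends a thread, and $q_s\in B_s$ for all $s$.

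The next lemma is the main step. Going backwards in time, a pair of threads keeps the width that it has at its end. It therefore remains a proof of imprecision until the margin catches up with this width. At that point the pair that replaces it has to be wider.

\begin{lemm}\label{lemm::threads}
Let $\alpha\ge1$ and let $e_1\dots e_\tau$ be a counterexample such that
\begin{equation}\label{eq::slack}
y_t=\infty\quad\text{or}\quad y_t-x_t>\alpha\,h(y_t)\qquad\text{for all }t<\tau.
\end{equation}
Then $G_K(h)$ has a refutation in each of the following cases:
\begin{enumerate}
\item $K\ge7+2\max(0,h(n))$;
\item $\alpha>1$ and $K\ge7+2\log_\alpha n$.
\end{enumerate}
Every counterexample satisfies (\ref{eq::slack}) with $\alpha=1$.
\end{lemm}

\begin{proof}
The last claim holds because $y_t\ge1$ for $t<\tau$. If $\tau=0$, a faulty state of $B_0$ is a refutation by itself, so assume $\tau\ge1$.

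We select times $t_1>\dots>t_k$, starting with $t_1=\tau-1$. Given $t_\ell$, let $d_\ell=y_{t_\ell}-x_{t_\ell}$, with $d_\ell=\infty$ when $y_{t_\ell}=\infty$. If $d_\ell=\infty$ we stop. Otherwise $t_{\ell+1}$ is the largest $t<t_\ell$ such that $y_t=\infty$ or $h(y_t)\ge d_\ell$, and we stop if there is no such $t$.

For each $\ell$ choose two threads that end in $B_{t_\ell}$, one in a state with $\dmin=x_{t_\ell}$ and one in a state with $\dmax=y_{t_\ell}$. Add a thread that ends in $B_\tau\cap F$. Let $S_t$ be the set of states at time $t$ of those threads that end at time $t$ or later. Then $\emptyset\ne S_t\subseteq B_t$ and $|S_t|\le2k+1$. Consecutive sets satisfy the edge condition, and $S_\tau$ meets $F$.

We check that $I(S_t)=(x,y)$ is never acceptable. For $t=\tau$ we have $x=0$. For $t<\tau$, let $\ell$ be the largest index with $t_\ell\ge t$. If $t=t_\ell$, then $I(S_t)=I(B_t)$, which is not acceptable. Otherwise let $s=t_\ell-t$. Since $B_{t_\ell}$ avoids $F$, (\ref{eq::step}) gives $x\le x_{t_\ell}+s$ and $y\ge y_{t_\ell}+s$. If $d_\ell=\infty$ then $y=\infty$. If not, then $t$ was passed over in the search for $t_{\ell+1}$, so $y_t<\infty$ and $h(y_t)<d_\ell$. Since $y\le y_t$,
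\[
y-x\ \ge\ d_\ell\ >\ h(y_t)\ \ge\ h(y).
\]
Hence $S_0,\dots,S_\tau$ is a refutation whenever $K\ge2k+1$.

It remains to bound $k$, and we may assume $k\ge3$. The numbers $d_1,\dots,d_{k-1}$ are integers between $0$ and $n$. For $\ell\le k-2$, the choice of $t_{\ell+1}$ and (\ref{eq::slack}) give
\[
d_\ell\le h(y_{t_{\ell+1}})\le h(n)
\qquad\text{and}\qquad
d_{\ell+1}>\alpha\,h(y_{t_{\ell+1}})\ge\alpha\,d_\ell .
\]
So these numbers increase strictly and $k-3\le d_{k-2}\le h(n)$, which proves case~1. Moreover $d_2\ge1$, so $\alpha^{k-3}\le d_{k-1}\le n$, which proves case~2.
\end{proof}

For some unbounded margins three threads are enough.

\begin{lemm}\label{lemm::three}
Assume $y-h(y)\le i_0+1$ for all $y$. If the system is not $h$-predictable, then $G_3(h)$ has a refutation.
\end{lemm}

\begin{proof}
Every finite interval with lower bound above $i_0$ is acceptable, and no interval with lower bound below $i_0$ is. Take a counterexample and let $t$ be the first time with $x_t\le i_0$. If $t\ge1$, then $(x_{t-1},y_{t-1})$ is not acceptable, so $y_{t-1}=\infty$. In that case choose a thread ending in a state of $B_{t-1}$ with $\dmax=\infty$. All its states have $\dmax=\infty$.

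Choose also threads ending in states $q,q'\in B_t$ with $\dmin(q)=x_t$ and $\dmax(q')=y_t$, taking $q\in F$ if $x_t=0$. The threads define sets $S_0,\dots,S_t$ as before. None of the intervals $I(S_0),\dots,I(S_t)$ is acceptable, since the last one is $(x_t,y_t)$ and the others have upper bound $\infty$.

If $x_t>0$, take a path from $q$ to $F$ with $x_t$ observations and cut it into pieces with one observation each. The end state of each piece has $\dmin<i_0$. Appending these states as singletons completes the refutation.
\end{proof}

\subsection{Algorithms}

The graph $G_K(h)$ has at most $n^K$ vertices, and its edges can be tested in polynomial time. Given the values of $h$, it can be searched in time $n^{O(K)}$. It can also be searched nondeterministically in space $O(K\log n)$ by keeping two vertices at a time. Indeed, the edge condition and the values of the distances reduce to reachability and non-reachability tests in $A$ with a counter bounded by $n$, and these tests are in NL.

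Algorithm~\ref{algo::approx} applies this search to the margins $h_\delta$. We say that a number $r$ \emph{approximates $\rho(A)$ within $\alpha$} if $r\le\rho(A)\le\alpha r$.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE {\bf Input}: a system $A$ of size $n$, a factor $\alpha>1$
\STATE Compute $\dmin$ and $\dmax$
\STATE $K:=\lceil 7+2\log_\alpha n\rceil$
\FORALL{$\delta\in\{a/b \mid 0\le a<b\le n\}$, in increasing order}
\IF{$G_K(h_\delta)$ has no refutation}
\STATE {\bf return} $\delta$
\ENDIF
\ENDFOR
\STATE {\bf return} $1$
\end{algorithmic}
\caption{Approximating the relative uncertainty.}
\label{algo::approx}
\end{algorithm}

\begin{theo}\label{theo::approx}
For every $\alpha>1$, Algorithm~\ref{algo::approx} approximates $\rho(A)$ within $\alpha$ in time $n^{O(1+\log_\alpha n)}$.
\end{theo}

\begin{proof}
We first show that, for any $0\le\delta<1$,
\begin{equation}\label{eq::sandwich}
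\rho(A)>\alpha\delta\ \Rightarrow\ G_K(h_\delta)\text{ has a refutation}\ \Rightarrow\ \rho(A)>\delta .
\end{equation}
The second implication is Lemma~\ref{lemm::sound}. For the first, $\rho(A)>\alpha\delta$ implies $\alpha\delta<1$, and there is a counterexample for $h_{\alpha\delta}$. At each time $t<\tau$ it has $y_t=\infty$ or $y_t-x_t>\alpha\delta y_t\ge\alpha h_\delta(y_t)$. It is thus a counterexample for $h_\delta$ that satisfies (\ref{eq::slack}), and case~2 of Lemma~\ref{lemm::threads} applies.

Let $r$ be the output. The number $\rho(A)$ is either $1$ or one of the fractions in the loop, so the second implication gives $r\le\rho(A)$. The first gives $\rho(A)\le\alpha r$ when $r<1$, and this inequality is trivial when $r=1$. The loop searches at most $n^2$ graphs.
\end{proof}

\subsection{Building Hard Systems}

All our lower bounds use one construction. A countdown to the fault is accompanied by \emph{decoys}, which produce the same observations but are early or late. Each decoy is present only if a DFA has accepted the preceding word. It eventually reveals itself, in time for its own fault to be predicted exactly.

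Let $L\ge1$. A decoy $\ell$ consists of a DFA $D_\ell$, a \emph{leaving time} $r_\ell\in\{1,\dots,L\}$ and an \emph{offset} $\sigma_\ell\in\mathbf Z$. We require that the leaving times be distinct and that $g_\ell=r_\ell+\sigma_\ell-1$ be at least $1$. Let $Z=\max(L,\max_\ell g_\ell)$. The observable events are $0,1,\#,a,b$, and the transitions are as follows.
\begin{itemize}
\item Distinct unobservable events lead from $\qi$ to a state $q_*$ and to the initial state of a separate copy of each $D_\ell$. The state $q_*$ loops on $0$ and $1$, and $q_*\trans{\#}z_L$.
\item We have $z_s\trans{a}z_{s-1}$ for $1\le s\le Z$ and $z_0\trans{a}z_0$. The only faulty state is $z_0$.
\item Each accepting state of $D_\ell$ moves to $c_{\ell,L}$ on $\#$. We have $c_{\ell,s}\trans{a}c_{\ell,s-1}$ for $r_\ell<s\le L$, and $c_{\ell,r_\ell}\trans{b}z_{g_\ell}$.
\end{itemize}
This system meets the assumptions of Section~\ref{sec::prelim}. With $k$ decoys whose DFAs have at most $m$ states, its size is $O(km+kL+Z)$.

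For $v\in\{0,1\}^*$ and $1\le s\le L$, let $J_v(s)$ be the smallest interval that contains $s$ and the numbers $s+\sigma_\ell$ for all $\ell$ such that $r_\ell\le s$ and $D_\ell$ accepts $v$.

\begin{lemm}\label{lemm::decoys}
Let $h$ be a margin with $i_0\le g_\ell$ for all $\ell$. The system is $h$-predictable iff for every $v\in\{0,1\}^*$ at least one of $J_v(1),\dots,J_v(L)$ is acceptable.
\end{lemm}

\begin{proof}
Both distances of $z_s$ equal $s$, and both distances of $c_{\ell,s}$ equal $(s-r_\ell)+1+g_\ell=s+\sigma_\ell$.

A faulty trace through a decoy has observation $v\#a^{L-r_\ell}ba^\omega$. Since the leaving times are distinct, the belief state just after $b$ is $\{z_{g_\ell}\}$. The prediction $(g_\ell,g_\ell)$ is acceptable because $h(g_\ell)\ge0$.

The remaining faulty traces go through $q_*$. There is one for each $v$, with observation $v\#a^\omega$. Before $\#$ the belief state contains $q_*$, so the upper bound is $\infty$. After $v\#a^{L-s}$ with $1\le s\le L$, the belief state consists of $z_s$ and the states $c_{\ell,s}$ such that $r_\ell\le s$ and $D_\ell$ accepts $v$. The prediction is then $J_v(s)$. All later predictions are $(0,0)$.
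\end{proof}

We use the construction twice. Early decoys give lower bounds for exact verification, and late decoys give lower bounds for approximation.

\begin{defi}
A margin is \emph{simple} if it is bounded, or if $y-h(y)\le i_0+1$ for all $y$.
\end{defi}

For an unbounded margin and $d\ge1$, let $Y(d)$ be the least $y$ with $h(y)\ge d$. Then $h(Y(d))=d$, $Y(d)>d$, and $Y$ is strictly increasing.

\begin{lemm}\label{lemm::early}
Let $h$ be a margin that is not simple. There is a constant $d_0$ such that any $k\ge1$ DFAs with at most $m$ states can be turned into a system of size $O(km+kY(d_0+k))$ that is $h$-predictable iff the DFAs accept no common word.
\end{lemm}

\begin{proof}
Choose $d_0\ge i_0$ with $d_0-h(d_0)\ge i_0+2$. This is possible because $h$ is not simple and $y-h(y)$ is non-decreasing. Then
\begin{equation}\label{eq::room}
Y(d)-d\ge i_0+2\qquad\text{for all }d\ge d_0 .
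\end{equation}
Let $r_\ell=Y(d_0+\ell-1)-d_0$ for $1\le\ell\le k+1$, and let $L=r_k$. For $1\le\ell\le k$, decoy $\ell$ has the $\ell$-th DFA, leaving time $r_\ell$ and offset $-\ell$. An extra decoy $0$ has a DFA that accepts every word, leaving time $1$ and offset $d_0$. By (\ref{eq::room}) we have $1<r_1<\dots<r_k$ and
\[
g_\ell=Y(d_0+\ell-1)-(d_0+\ell-1)-2\ge i_0\qquad(1\le\ell\le k).
\]
Also $g_0=d_0\ge i_0$, so Lemma~\ref{lemm::decoys} applies.

We have $J_v(s)=(s-\mu,\,s+d_0)$, where $\mu\ge0$ is the largest index such that $r_\mu\le s$ and $D_\mu$ accepts $v$. This interval has width $d_0+\mu$. If $s<r_1$, then $h(s+d_0)<d_0$ and $J_v(s)$ is not acceptable. If $r_\ell\le s<r_{\ell+1}$ with $\ell\ge1$, then $h(s+d_0)=d_0+\ell-1$. In that case $J_v(s)$ is acceptable iff $\mu<\ell$, that is, iff $D_\ell$ rejects $v$. Hence some $J_v(s)$ is acceptable iff some DFA rejects $v$.
\end{proof}

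\begin{lemm}\label{lemm::late}
Let $\beta>1$ be rational and let $C\ge1$ be an integer. Any $k\ge1$ DFAs with at most $m$ states can be turned into a system $A$ of size $O(km+(k+C)k\beta^k)$ such that $\rho(A)\ge C/(C+1)$ if the DFAs accept a common word, and $\rho(A)\le C/(C+\beta)$ otherwise.
\end{lemm}

\begin{proof}
Let $X_0=0$, $X_1=1$ and $X_\ell=\lceil\beta X_{\ell-1}\rceil$ for $\ell\ge2$. This sequence increases strictly, and $X_\ell\le\beta X_{\ell-1}+1$ gives $X_k\le k\beta^k$. Let $L=X_k$. Decoy $\ell$ has the $\ell$-th DFA, leaving time $X_{\ell-1}+1$ and offset $CX_\ell$. Then $1\le g_\ell\le(C+1)L$, which gives the size bound. Lemma~\ref{lemm::decoys} applies to every $h_\delta$, so
\[
\rho(A)=\max_v\ \min_{1\le s\le L}\ \rw(J_v(s)).
\]

Suppose that all the DFAs accept $v$. For $X_{\ell-1}<s\le X_\ell$ we have $J_v(s)=(s,\,s+CX_\ell)$, whose relative width is at least $C/(C+1)$. Suppose instead that $D_\ell$ rejects $v$. Then $J_v(X_\ell)\subseteq(X_\ell,\,X_\ell+CX_{\ell-1})$. Since $X_\ell\ge\beta X_{\ell-1}$, its relative width is at most $C/(C+\beta)$.
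\end{proof}

\subsection{Complexity}

We can now classify the margins and hence, by Lemma~\ref{lemm::margin}, the menus.

\begin{theo}\label{theo::dichotomy}
Fix a margin $h$, and consider the problem of deciding whether a given system is $h$-predictable.
\begin{enumerate}
\item If $h$ is simple, the problem is in NL.
\item If $h$ is not simple, the problem has no polynomial-time algorithm unless ETH fails.
\item If $h$ is not simple and $h(y)$ is computable in space $O(\log y)$, the problem is complete for
\[
\mathcal C_h=\bigcup_{c\ge1}\NSPACE\bigl(\max(1,h(N^c))\cdot\log N\bigr).
\]
In particular it is not in NL.
\end{enumerate}
\end{theo}

\begin{proof}
1. Either $h(y)$ or $y-h(y)$ is eventually constant, so $h$ is computable in logarithmic space. By Lemma~\ref{lemm::sound}, together with case~1 of Lemma~\ref{lemm::threads} or with Lemma~\ref{lemm::three}, there is a constant $K$ such that the system is $h$-predictable iff $G_K(h)$ has no refutation. This is an NL test.

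2. For fixed $k$, the system of Lemma~\ref{lemm::early} has size $O(m)$. With Lemma~\ref{lemm::sat}, a polynomial algorithm would decide satisfiability in time $O(2^{c\nu/k})$ for every $k$, where $c$ does not depend on $k$. This contradicts ETH for large $k$.

3. Membership follows from Lemma~\ref{lemm::sound} and case~1 of Lemma~\ref{lemm::threads}, since $\mathcal C_h$ is closed under complement. For hardness, take a language of $\mathcal C_h$ and a machine for its complement that uses space $O(h(N^c)\log N)$ for large $N$. Let $k=h(N^c)-d_0$. As $h$ is unbounded, $k\ge\max(2,h(N^c)/2)$ for large $N$, so Lemma~\ref{lemm::space} gives $k$ DFAs of polynomial size. Since $Y(d_0+k)\le N^c$, the system of Lemma~\ref{lemm::early} has polynomial size and can be written in logarithmic space. It is $h$-predictable iff the input belongs to the language. Finally $\mathcal C_h\ne\NL$ by the hierarchy theorem, because $h$ tends to infinity.
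\end{proof}

\begin{coro}\label{coro::pspace}
The following problems are PSPACE-complete:
\begin{enumerate}
\item deciding whether $\rho(A)\le\delta$, for any fixed rational $0<\delta<1$;
\item deciding $W$-predictability for the fixed menu $W=\{(1,1)\}\cup\{(3,j)\mid j\ge3\}$;
\item deciding $\{(1,1),(3,j)\}$-predictability, with $j$ given in unary as part of the input.
\end{enumerate}
For the menu $\{(1,1)\}\cup\{(2,j)\mid j\ge2\}$ the problem is in NL.
\end{coro}

\begin{proof}
The margins in items 1 and 2 are $\lfloor\delta y\rfloor$ and $\max(0,y-3)$. They are not simple and they grow linearly, so $\mathcal C_h=\PSPACE$. Item~2 reduces to item~3 by taking $j=n$, since finite distances are at most $n$. Item~3 is in PSPACE by Lemmas~\ref{lemm::sound} and~\ref{lemm::threads}. The last menu has the simple margin $\max(0,y-2)$.
\end{proof}

Intermediate classes occur too. The margin $\lfloor\log y\rfloor$, for example, gives a problem complete for $\NSPACE(\log^2N)$. The same class appears when relative uncertainty is only needed up to a constant factor.

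\begin{theo}\label{theo::gap}
\ 
\begin{enumerate}
\item Fix rationals $0<\delta<\delta'<1$. The promise problem of distinguishing $\rho(A)\le\delta$ from $\rho(A)>\delta'$ is complete for $\NSPACE(\log^2N)$. In particular it cannot be solved in NL.
\item Assume ETH. There is $c>0$ such that no deterministic algorithm approximates $\rho(A)$ within $\alpha$ in time $O(n^{c\log_\alpha n})$, whether $\alpha>1$ is a rational constant or $\alpha=n^{1/p}$ for a sufficiently large fixed integer $p$. In particular no polynomial-time algorithm achieves a factor $n^{o(1)}$.
\end{enumerate}
\end{theo}

\begin{proof}
1. Take $\alpha=\delta'/\delta$. By (\ref{eq::sandwich}), searching $G_K(h_\delta)$ with $K=O(\log n)$ separates the two cases, and this takes nondeterministic space $O(\log^2n)$. For hardness, choose integers $C$ and $\beta$ with $C/(C+1)>\delta'$ and $C/(C+\beta)\le\delta$. Apply Lemma~\ref{lemm::space} with $k=\lceil\log N\rceil$, and then Lemma~\ref{lemm::late}. The resulting system has polynomial size and can be written in logarithmic space. Closure under complement and the hierarchy theorem complete the argument.

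2. Let $c=\eta/10$. We combine Lemma~\ref{lemm::sat} with Lemma~\ref{lemm::late} for $C=1$. If $r$ approximates $\rho(A)$ within $\alpha$, then $r\ge1/(2\alpha)$ for a satisfiable formula and $r\le1/(1+\beta)$ for an unsatisfiable one. So $r$ decides satisfiability whenever $1+\beta>2\alpha$.

For constant $\alpha$, take $\beta=\alpha^3$ and $k=\lceil\sqrt{\nu/\log\alpha}\,\rceil$. Then $1+\beta\ge3\alpha-1>2\alpha$. As $\nu$ grows, both $\log m$ and $\log\beta^k$ are at most $(3+o(1))\sqrt{\nu\log\alpha}$, and so is $\log n$. The reduction takes time $2^{O(\sqrt\nu)}$, and
\[
n^{c\log_\alpha n}=2^{c(\log n)^2/\log\alpha}\le2^{(9c+o(1))\nu}.
\]
This contradicts ETH.

For $\alpha=n^{1/p}$, take $k=p-1$ and $\beta=\lceil m^{1/k}\rceil$. Then $n=O(m)$, so $1+\beta>2n^{1/p}$ for large $\nu$. The approximation runs in time $O(n^{cp})\le2^{(2c+o(1))\nu}$. The reduction takes time $2^{O(\nu/p)+o(\nu)}$, which is at most $2^{\eta\nu/2}$ when $p$ is large enough. This contradicts ETH again.

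Finally, a polynomial algorithm with factor $n^{o(1)}$ would, on large systems, achieve the factor $n^{1/p}$ in time $O(n^{cp})$ for every large $p$.
\end{proof}

\section{Related Work}
\label{sec::related}

Predictability is due to Genc and Lafortune \cite{genc}. Bounds on how early or how late the warning comes were studied by Brand\'an Briones and Madalinski \cite{briones}, by Cassez and Grastien for timed automata \cite{cassez-grastien}, and by Yin and Li for several observers \cite{yin}. Recent work enforces such bounds by supervision \cite{hu}. These papers impose the same bounds on all the faulty behaviours considered. The closest work is Grastien's \cite{grastien}, from which we take the model, the interval predictors, the distances and the optimal predictor. The waiting argument of Lemma~\ref{lemm::margin} is that of his Lemma~1. A single window has a bounded margin, so his problem falls under the first case of Theorem~\ref{theo::dichotomy}, although his quadratic algorithm is faster than our general search. We know of no earlier study of menus or of relative uncertainty in this setting.

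Zhang \cite{zhang} shows that ordinary predictability is NL-complete, and that its decentralised version is PSPACE-complete when the number of observers is unbounded. His reduction uses the intersection of DFAs, as does that of Cassez for codiagnosability \cite{cassez}. We borrow this starting point, but our systems have one observer and five observable events. The role of the observers is played by the different times at which a good prediction could be made.

The $K$-plant extends the twin plant \cite{jiang}, and follows the idea of the detector of Shu and Lin \cite{shu}, whose states are subsets of a belief state with at most two elements. Balun and Masopust \cite{balun} showed that strong periodic D-detectability is PSPACE-complete. There too, a violation may need different pairs of states at different times. What is specific to intervals is that the successive pairs can be ordered by width (Lemma~\ref{lemm::threads}). This ordering gives both the approximation scheme and the exact space bounds.

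The correspondence between the number of intersected automata and nondeterministic space is due to Lange and Rossmanith \cite{lange}, building on Kozen \cite{kozen}. Lemma~\ref{lemm::sat} is a standard reduction; see \cite{fernau} for ETH lower bounds on automata problems.

\section{Conclusion}

Letting the prediction window depend on the behaviour gives a guarantee that can be much stronger than any single window. For a relative guarantee, exact verification is PSPACE-complete, while approximation within a constant factor takes quasi-polynomial time, with an exponent that is optimal up to a constant factor under ETH. For fixed menus, the same hypothesis shows that the simple margins are the only tractable ones.

We have not tried to optimise the constants in the exponents. It would also be interesting to know whether the ordering by width extends to timed systems, where widths need not be integers and the remaining time is no longer bounded by the number of states.

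\end{document}
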